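# Nearest-neighbour cross-validation misses the root-n rate for the direction in single-index regression with bounded convex designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction of a Functional Single-Index Model (FSIM) can be estimated by minimising the leave-one-out error of the equal-weight $k$-Nearest Neighbours ($k$NN) rule over a fine grid of polynomial size. We study this estimator when the direction lies in a fixed space of dimension $p\ge3$, the scores of the covariate have a positive Lipschitz density on a convex body, the errors are Gaussian, and the link is $C^2$ with non-zero slope at both ends of the range of the index. For every non-random sequence $k=o(n)$ and almost every such direction, the exponent of convergence is at most $(4p+10)/(9p+18)<1/2$. This exponent is attained under rotation-invariant designs. When $k$ is cross-validated too, we find the rate for most directions up to a factor $n^{o(1)}$, and its exponent is at most $4/9$. In contrast, the same criterion with a suitable global bandwidth reaches $n^{-1/2+o(1)}$.

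## 1 Introduction

Semiparametric regression models serve two purposes: they predict at low-dimensional rates, and they return a parameter that can be interpreted. In Functional Data Analysis the basic example is the FSIM
$$
Y=r(\langle\theta_0,X\rangle)+\varepsilon, \tag{1}
$$
where $X$ takes values in a Hilbert space and both the link $r$ and the direction $\theta_0$ are unknown (see Ait-Saïdi et al. 2008; Chen, Hall and Müller 2011).

Novo, Aneiros and Vieu (2019) proposed to fit (1) by $k$NN smoothing, with the number of neighbours and the direction both chosen by cross-validation. Their theory assumes that every candidate direction already lies within a multiple of the largest bandwidth from $\theta_0$. It therefore leaves open how well cross-validation finds the direction.

Kernel theory suggests the rate $n^{-1/2}$. For smooth kernels and trimmed criteria this was obtained by Ichimura (1993), and with a jointly selected bandwidth by Härdle, Hall and Ichimura (1993) and Delecroix, Hristache and Patilea (2006). Xu et al. (2026) give a recent likelihood version for Gaussian designs. The $k$NN literature treats the choice of $k$ for a given metric (Li 1987; Azadkia 2019), or plugs in a direction estimated by other means (Klock, Lanteri and Vigogna 2021). We know of no earlier rate for the cross-validated $k$NN direction.

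This paper shows that the rate $n^{-1/2}$ does not carry over, and that tuning $k$ does not restore it. We work with equal weights, Gaussian errors, a link that is not flat at the ends of its range, and designs supported on an arbitrary convex body of fixed dimension $p\ge 3$.

Section 2 defines the statistics. Section 3 gives a lower bound, valid for every non-random $k=o(n)$ and most directions, together with upper bounds and a comparison with a global bandwidth. Section 4 treats the fully automatic procedure, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 The functional single-index model

### 2.1 Motivation

In practice the direction is searched for in a finite-dimensional space, such as a spline space. We fix a space of dimension $p$ and assume that it contains $\theta_0$, so that no approximation error is involved. Let $Z\in\mathbb R^p$ collect the scores of $X$ in an orthonormal basis of this space. Directions are then points of the unit sphere $\mathbb S\subset\mathbb R^p$, and $\langle\theta,X\rangle=\theta^\top Z$. Since $\theta$ and $-\theta$ define the same neighbours, errors are measured by
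$$
d(\theta,\theta')=\min\{|\theta-\theta'|,|\theta+\theta'|\}.
$$

### 2.2 The statistics

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Let $N_i(k,\theta)$ be the set of the $k$ indices $j\ne i$ with the smallest values of $|\theta^\top(Z_j-Z_i)|$. Given a finite set $\Theta_n\subset\mathbb S$, put
$$
CV(k,\theta)=\frac1n\sum_{i=1}^n\Big(Y_i-\frac1k\sum_{j\in N_i(k,\theta)}Y_j\Big)^2,
\qquad
\hat\theta_k=\arg\min_{\theta\in\Theta_n}CV(k,\theta).
$$
Ties between minimisers are broken by any fixed rule. This is the statistic of Novo et al. (2019) with the kernel $K=1_{[0,1]}$, which gives the usual $k$NN rule. Their own theorems and experiments use other kernels, which are not covered here.

The kernel counterpart $\tilde\theta_\lambda$ uses the sets $\{j\ne i:|\theta^\top(Z_j-Z_i)|\le\lambda\}$ instead. It averages over these sets and omits the terms for which the set is empty.

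## 3 Asymptotic results

### 3.1 Presentation and general notation

The rates depend on the shape of the support $\mathcal C$ of $Z$. For $\theta\in\mathbb S$, let $I_\theta=\{\theta^\top z:z\in\mathcal C\}$. Two hyperplanes orthogonal to $\theta$ cut off a cap of probability $h$ at each end of $\mathcal C$. Let $w_\pm$ be the depths of these caps and $s_\pm$ the diameters of their bases. Set
$$
w_\theta(h)=\max(w_+,w_-),\qquad \omega_\theta(h)=\max(w_+s_+,w_-s_-),
$$
$$
\rho_n(k,\theta)=\min\{(nk)^{-1/4},k^{-2/3}\}+\Big(\frac{k\,\omega_\theta(k/n)}{n^2}\Big)^{1/3}. \tag{2}
$$

Let $\Theta^\circ$ be the open set of directions $\theta$ such that $r'\neq0$ at both ends of $I_\theta$. If $r'$ has no zero, then $\Theta^\circ=\mathbb S$.

We write $\mathbb P_\theta$ when $\theta_0=\theta$, and $d\theta$ for surface measure. The notation $\xi_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|\xi_n|>Cu_n)<\infty$ for some $C$.

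### 3.2 Assumptions

**(H1) About the explanatory variable.** We have $p\ge3$, and $\mathcal C$ is compact and convex with non-empty interior. The density of $Z$ is positive and Lipschitz on $\mathcal C$.

**(H2) About the model.** The link is in $C^2(\mathbb R)$. The error is independent of $X$ and has law $N(0,\sigma^2)$, with $\sigma>0$.

**(H3) About the space of directions.** The set $\Theta_n$ is non-random and $\operatorname{card}(\Theta_n)\le n^\alpha$ for some $\alpha$. Every point of $\mathbb S$ is within $d$-distance $n^{-1/2}$ of $\Theta_n$.

A bounded covariate and a polynomial number of directions are also assumed by Novo et al. (2019). Their localisation of $\Theta_n$ around $\theta_0$ is replaced by a search over the whole sphere. Nothing is assumed about the boundary of $\mathcal C$.

### 3.3 Main results

**Theorem 3.1.** *Assume (H1)–(H3). Let $k=k_n\geq1$ be non-random with $k/n\to0$, and let $\kappa>0$.*

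*(a) We have*
$$
\int_{\Theta^\circ}\mathbb P_\theta\big(d(\hat\theta_k,\theta)\le n^{-\kappa}\rho_n(k,\theta)\big)\,d\theta\longrightarrow0 .
$$

*(b) For every $\theta_0\in\Theta^\circ$,*
$$
d(\hat\theta_k,\theta_0)=O_{a.co.}\Big(n^{\kappa}\Big\{\rho_n(k,\theta_0)+\frac kn\,w_{\theta_0}(k/n)\Big\}\Big).
$$

*(c) If the law of $Z$ is rotation-invariant, then $d(\hat\theta_k,\theta_0)=O_{a.co.}(n^\kappa\rho_n(k,\theta_0))$ for every $\theta_0\in\Theta^\circ$.*

The expression "for most directions" always refers to a statement of the form (a).

**Corollary 3.2.** *Assume (H1)–(H3) and put*
$$
\zeta_p=\frac{4p+10}{9p+18}\le\frac{22}{45}.
$$

*(a) For every non-random sequence $k=o(n)$ and every $\zeta>\zeta_p$,*
$$
\int_{\Theta^\circ}\mathbb P_\theta\big(d(\hat\theta_k,\theta)\le n^{-\zeta}\big)\,d\theta\to0 .
$$
*In particular, for almost every $\theta_0\in\Theta^\circ$, the estimator $\hat\theta_k$ is not root-$n$ consistent.*

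*(b) If the law of $Z$ is rotation-invariant and $k\asymp n^{(2p+5)/(3p+6)}$, then $d(\hat\theta_k,\theta_0)=O_{a.co.}(n^{-\zeta})$ for all $\zeta<\zeta_p$ and all $\theta_0\in\Theta^\circ$.*

**Remark 3.3.** The first term of (2) comes from the part of the criterion that is quadratic in the errors. Such terms are known to matter at small bandwidths (Cattaneo, Crump and Jansson 2014). This term falls to $n^{-1/2}$ only when $k\gtrsim n^{3/4}$.

The second term is caused by location adaptivity. Near an end of $I_\theta$ the windows widen until a fixed fraction of the $k$ extreme points share the same neighbours. The biases of these points have the same sign and add up. Whenever a rotation of $\theta$ moves an observation into or out of the shared set, the criterion jumps by that observation's error times the accumulated bias. These jumps produce a cube-root effect of the kind studied by Kim and Pollard (1990). For almost every direction, the second term already exceeds $n^{-1/2}$ at $k=n^{3/4}$.

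A global bandwidth creates no shared set, and it does better.

**Proposition 3.4.** *Assume (H1)–(H3) and let $\lambda=n^{-1/4}$. For every $\theta_0\in\Theta^\circ$ and $\kappa>0$,*
$$
d(\tilde\theta_\lambda,\theta_0)=O_{a.co.}(n^{-1/2+\kappa}).
$$

## 4 Data-driven parameters selection

Let $(\hat k,\hat\theta)$ minimise $CV(k,\theta)$ over $1\le k\le k_{2,n}$ and $\theta\in\Theta_n$, where $n^{3/4}\le k_{2,n}=o(n)$. Define the real number $k^*=k^*_n(\theta)$ and the rate $\rho_n^*$ by
$$
k^*\,w_\theta(k^*/n)=\sqrt n,\qquad \rho_n^*(\theta)=\min\{(nk^*)^{-1/4},(k^*)^{-2/3}\}.
$$

**Theorem 4.1.** *Assume (H1)–(H3) and let $\kappa>0$.*

*(a) For every $\theta_0\in\Theta^\circ$,*
$$
\hat k/k^*+k^*/\hat k=O_{a.co.}(n^\kappa)
\qquad\text{and}\qquad
d(\hat\theta,\theta_0)=O_{a.co.}(n^\kappa\rho_n^*(\theta_0)).
$$

*(b) We have*
$$
\int_{\Theta^\circ}\mathbb P_\theta\big(d(\hat\theta,\theta)\le n^{-\kappa}\rho^*_n(\theta)\big)\,d\theta\to0 .
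$$

Table 1 evaluates the rates in two cases. For polytopes it applies when each end of $I_\theta$ is reached at a single vertex, which holds for almost every $\theta$.

**Table 1.** Rates for two kinds of support.

| | Smooth boundary, positive curvature | Polytope |
|---|---|---|
| Orders of $w_\pm$ and $s_\pm$ | $h^{2/(p+1)}$ and $h^{1/(p+1)}$ | $h^{1/p}$ and $h^{1/p}$ |
| Order of $k^*$ | $n^{(p+5)/(2p+6)}$ | $n^{(p+2)/(2p+2)}$ |
| Exponent of $\hat\theta$ | $\max\{\frac{p+5}{3p+9},\frac{3p+11}{8p+24}\}$ | $\max\{\frac{p+2}{3p+3},\frac{3p+4}{8p+8}\}$ |
| Upper limit on the exponent of $\hat\theta_k$ | $\frac{4p+10}{9p+18}$ | $\frac{4p+4}{9p+6}$ |

**Remark 4.2.** By Lemma A.3(f) below, for every convex body and almost every direction the exponents are at most those of the smooth case. The exponent of the automatic estimator is thus at most $4/9$, and this bound tends to $3/8$ as $p$ grows.

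For $p\ge8$, and for $p\ge5$ with polytopes, $\rho_n^*$ exceeds $k^*/n$ by a power of $n$. For most directions the global search then lands much farther from $\theta_0$ than its own bandwidth in the interior of the range.

## 5 Some tracks for future

The results determine rates only up to factors $n^{o(1)}$, and the lower bounds concern most directions rather than all of them. They cover non-random and cross-validated choices of $k$, but not arbitrary data-driven ones. They concern the direction, and do not compare the predictive power of the two smoothers.

The argument at the ends of the range uses both the bounded support and the discontinuity of the weights. Continuous weights, trimming and unbounded designs therefore need a separate study. So do non-Gaussian errors and spaces of growing dimension.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. All bounds are uniform over directions $\theta_0$ at which $|r'|$ is bounded below at both ends of $I_{\theta_0}$. We write $h=k/n$, which tends to zero, and $|\cdot|_F$ for the Frobenius norm.

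An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-L})$ for every $L$. Following Erdős, Knowles and Yau (2013), $\xi\prec\xi'$ or $\xi=O_\prec(\xi')$ means that $|\xi|\le n^a\xi'$ w.o.p. for every $a>0$. Such bounds survive unions over polynomially many indices.

### A.1 Some auxiliary results

Besides Bernstein's inequality, we use two standard facts. If $\xi$ has independent centred coordinates that are bounded by a constant or standard Gaussian, the Hoeffding and Hanson–Wright inequalities give
$$
a^\top\xi\prec|a|,\qquad \xi^\top A\xi-\mathbb E\,\xi^\top A\xi\prec|A|_F. \tag{3}
$$
The Vapnik–Chervonenkis inequality for relative deviations gives, uniformly over intersections $E$ of two half-spaces,
$$
\#\{i:Z_i\in E\}-n\mathbb P(Z\in E)\prec1+\sqrt{n\mathbb P(Z\in E)}. \tag{4}
$$

The first lemma is a simple case of the inequalities of Giné, Latała and Zinn (2000).

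**Lemma A.1.** *If $g\ge0$ and $G=\sum_{i\ne j}g(Z_i,Z_j)$, then*
$$
G\prec \mathbb EG+n\sup_z\mathbb E\{g(z,Z)+g(Z,z)\}+\sup g .
$$

*Proof.* Expand $\mathbb EG^q$. The last factor contains two, one or no variables absent from the other factors. Integrating these out and summing over its indices bounds $\mathbb EG^q$ by $C_q\mathbb EG^{q-1}$ times the right-hand side. Iterate and apply Markov's inequality. ∎

The next lemma says that near-ties between well separated candidates are rare, whatever their means. It is related to the anti-concentration of Gaussian maxima (Chernozhukov, Chetverikov and Kato 2015). Its proof uses a small perturbation, in the spirit of Chatterjee (2019).

**Lemma A.2.** *Let $g$ be a standard Gaussian vector. Let $F_j(g)=c_j+2a_j^\top g+g^\top A_jg$ be at most $n^C$ polynomials, with $A_j$ symmetric and $|a_j|+|A_j|_F\le\Lambda$. Let $0<x\le\Lambda$ and $y>0$. Let $\mathcal T$ be the event that some minimiser $j$ of $F_j(g)$ and some $j'$ satisfy*
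$$
F_{j'}(g)\le F_j(g)+x,\qquad|\nabla F_{j'}(g)-\nabla F_j(g)|\ge y .
$$
*Then $\mathbb P(\mathcal T)\le C\sqrt{x\Lambda}\,(\log n)/y$.*

*Proof.* Let $u^2=x/\Lambda$ and $g'=\sqrt{1-u^2}\,g+u\tilde g$, where $\tilde g$ is an independent copy of $g$. Then
$$
F_j(g')=F_j(g)+u\nabla F_j(g)^\top\tilde g+R_j .
$$
Here $R_j$ is a combination, with coefficients $O(u^2)$, of $a_j^\top g$, $g^\top A_j\tilde g$ and $\tilde g^\top A_j\tilde g-g^\top A_jg$. Hence $\mathbb E\max_j|R_j|\le Cu^2\Lambda\log n=Cx\log n$.

On $\mathcal T$, bound the minimum at $g'$ by the smaller of $F_j(g')$ and $F_{j'}(g')$. Off $\mathcal T$, use one minimiser at $g$. Since $\mathbb E\min(a^\top\tilde g,a'^\top\tilde g)=-|a-a'|/\sqrt{2\pi}$, we obtain
$$
\mathbb E\min_jF_j(g')\le\mathbb E\min_jF_j(g)+Cx\log n-uy\,\mathbb P(\mathcal T)/\sqrt{2\pi}.
$$
The two expectations are equal, because $g'$ has the law of $g$. ∎

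For a given direction, let $f$ be the density of $\theta^\top Z$ on $I=I_\theta$. Let $x(t)$ be the distance from $t$ to the nearer end of $I$; the sign in $w_\pm,s_\pm$ refers to that end. Let $\mu(t,R)$ be the probability of the window $[t-R,t+R]$, and define $H(t)$ by $\mu(t,H(t))=h$.

**Lemma A.3.** *For small $h$, statements (a)–(e) hold uniformly in $\theta$.*

*(a) If $e$ is an end of $I$, $t\in I$ and $0\le u\le1$, then $f(t+u(e-t))\ge(1-u)^{p-1}\exp(-Cu)f(t)$.*

*(b) For intervals $J'\subset J\subset I$, we have $\int_{J'}f\ge c(|J'|/|J|)^p|J|\sup_Jf$. Consequently, for $t\in I$ and $R\le R'\le|I|$,*
$$
R\sup_{|t'-t|\le3R}f(t')\le C\mu(t,R),\qquad \mu(t,R')\ge c(R'/R)\mu(t,R). \tag{5}
$$

*(c) We have $ch\le H(t)\le Cw_\pm$ and $ch\le w_\pm\le Ch^{1/p}$. Also $w_\theta(h')\le Cw_\theta(h)h'/h$ for $h\le h'\le 1/2$.*

*(d) We have $s_\pm\ge cw_\pm$. The cap of depth $y$ has diameter at most $Cs_\pm(1+y/w_\pm)$.*

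*(e) The conditional mean of $r$ on $[t-R,t+R]$ is within $CR\min\{1,R/x(t)\}$ of $r(t)$.*

*(f) For almost every $\theta$ there is $c_\theta>0$ such that $w_\theta(h)\ge c_\theta h^{2/(p+1)}$ and $\omega_\theta(h)\ge c_\theta h^{3/(p+1)}$ for all $h\le c_\theta$.*

*Proof.* (a) Shrink the section at level $t$ by the factor $1-u$ towards a point of $\mathcal C$ at level $e$. The image lies in $\mathcal C$, and the log-density changes by at most $Cu$.

(b) Apply (a) from a point where $f$ is almost maximal on $J$. On a quarter of $J'$ one has $1-u\ge|J'|/(4|J|)$. Then (5) follows, since a window of radius $R$ meets $I$ in length at least $R$.

(c) The lower bounds hold because $f$ is bounded. The upper bounds on cap depths follow from (b). Each cap contains a level where $f\ge h/w_\pm$, so by (a) we have $f\ge ch/w_\pm$ at all depths between $w_\pm$ and $3|I|/4$. This gives $H(t)\le Cw_\pm$.

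(d) The cone joining an interior ball to a top point of the cap gives $s_\pm\ge cw_\pm$. Moving the cap of depth $w_\pm$ into its base along rays to the centre of that ball displaces points by at most $Cw_\pm$. So this cap has diameter at most $Cs_\pm$. A deeper cap is contained in its dilate by $y/w_\pm$ about the top point.

(e) If $R\le x(t)/2$, then (a) gives $f(t+y)/f(t-y)=1+O(R/x(t))$ for $|y|\le R$, and we expand $r$ to second order. Otherwise we use that $r$ is Lipschitz on $I$.

(f) By Alexandrov's theorem, the support function of $\mathcal C$ has a second-order expansion at almost every $\theta$ (see Schneider 2014). Let $z_0$ be its gradient there. For $z$ in the cap, a unit vector $a\perp\theta$ and small $u>0$,
$$
z^\top(\theta+ua)\le z_0^\top(\theta+ua)+C_\theta u^2 .
$$
Taking $u=\sqrt{w_+}$ gives $s_+^2\le C_\theta w_+$. By (d), $h\le Cw_+s_+^{p-1}$. Finally, $w_+s_+^{p-1}$ is at most $C_\theta w_+^{(p+1)/2}$ and at most $C_\theta(w_+s_+)^{(p+1)/3}$. ∎

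### A.2 Decomposition of the criterion

Choose signs so that $d(\theta,\theta_0)=|\theta-\theta_0|$. Put $U_i=\theta_0^\top Z_i$, $T_i=\theta^\top Z_i$ and $m=(r(U_i))_{i\le n}$. Let $W=W(k,\theta)$ have entries $W_{ij}=k^{-1}1\{j\in N_i(k,\theta)\}$, and let $M=\mathrm{Id}-W$. Then
$$
nCV(k,\theta)=|\varepsilon|^2+B+2v^\top\varepsilon+\varepsilon^\top A\varepsilon, \tag{6}
$$
where
$$
B=|Mm|^2,\qquad v=M^\top Mm,\qquad A=M^\top M-\mathrm{Id}.
$$

Each set $N_i\cup\{i\}$ is a run of $k+1$ consecutive points on the line. So the column sums of $W$ are at most 2, and $W$, $M$, $A$ have bounded operator norms. Moreover $\operatorname{tr}A=n/k$ for every $\theta$, and $|A|_F^2\le Cn/k$.

In the direction $\theta_0$, let $H_i$ be the distance from $U_i$ to its $k$th neighbour, and put $x_i=x(U_i)$ and $b=M(k,\theta_0)m$. Write $w$ and $\omega$ for $w_{\theta_0}(h)$ and $\omega_{\theta_0}(h)$. Each gap between consecutive points is spanned by at most $2k$ of the segments that define the $H_i$. Together with (4) and (5), this gives
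$$
\sum_iH_i\le Ck,\qquad|b_i|\le CH_i,\qquad \mu(U_i,H_i)\prec h,\qquad H_i\prec H(U_i). \tag{7}
$$

**Lemma A.4.** *(a) We have $\sum_i|b_i|\prec kw+\sqrt k$ and $|b|^2\prec kw^2+1$.*

*(b) Let $k\ge\sqrt n$ and fix $\tau\in(0,1/4)$. At either end, let $y_i$ be the depth of $U_i$ and $S$ the set of the $k+1$ least deep points. Then w.o.p. all $i$ with $y_i\le(1/2-\tau)w_\pm$ have $N_i\cup\{i\}=S$, and their $b_i$ have the same sign. At least $ck$ of them have $|b_i|\ge cw_\pm$, with $c$ independent of $\tau$. In particular $|b|^2\ge ckw^2$.*

*Proof.* (a) Given $U_i$ and $H_i$, the $k-1$ nearer neighbours are independent draws from the window. By Lemma A.3(c), (e) and (3),
$$
b_i\prec H_i\big(\min\{1,w_\pm/x_i\}+k^{-1/2}\big). \tag{8}
$$
By (5), $H(t)f(t)\le Ch$. So (7) and Bernstein's inequality give, for any non-random $g$ with $0\le g\le C$,
$$
\sum_iH_i\,g(U_i)\prec1+k\int_Ig(t)\,dt. \tag{9}
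$$
Both bounds follow from (8), (9) and $H_i\prec w$.

(b) By Lemma A.3(b), an interval of length $uw_\pm$ at depth $O(w_\pm)$ has probability between $cu^ph$ and $Cuh$. With (4), the last point of $S$ therefore has depth $(1+o(1))w_\pm$. This proves $N_i\cup\{i\}=S$.

By Lemma A.3(a), $f$ is non-decreasing in depth on the cap, up to a factor $1+o(1)$. Hence the mean depth $\bar y$ over $S$ is at least $(1/2-o(1))w_\pm$. At the end $e$ we have
$$
b_i=\pm r'(e)(\bar y-y_i)+o(w_\pm).
$$
At least $ck$ points have $y_i\le w_\pm/4$, which completes the proof. ∎

Define the noise level at distance $\delta$ by
$$
\nu(\delta)^2=\min\{1/h,\delta/h^2\}+k\omega\delta .
$$
The function $\nu(\delta)/\sqrt\delta$ is non-increasing, and $\nu(\rho_n)\asymp n\rho_n^2$ for $\rho_n=\rho_n(k,\theta_0)$.

**Lemma A.5.** *Let $|\theta-\theta_0|\le\delta$ with $n^{-1/2}\le\delta\le 2$. Put $D=W(k,\theta)-W(k,\theta_0)$ and $\ell_i=\sum_j|D_{ij}|$. Then*
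$$
\ell_iH_i+|(Dm)_i|\prec\delta+H_i/k,\qquad|D|_F^2\prec\min\{1/h,\delta/h^2\},\qquad|D^\top b|^2\prec k\omega\delta+1 .
$$
*Consequently,*
$$
|A(k,\theta)-A(k,\theta_0)|_F+|v(k,\theta)-v(k,\theta_0)|\prec\nu(\delta)+\sqrt n\,\delta. \tag{10}
$$

*Proof.* Put $s_i=\min\{1,s_\pm(1+x_i/w_\pm)\}$. We first show
$$
\ell_i\prec\delta s_i/H_i+1/k. \tag{11}
$$
By Lemma A.3(d), the projected distance from $i$ to $j$ changes by at most
$$
\delta|Z_i-Z_j|\le C\delta\min\big\{1,\;s_\pm\big(1+(x_i+|U_i-U_j|)/w_\pm\big)\big\}.
$$
So any $j$ with $D_{ij}\ne0$ lies in a shell $\big||U_j-U_i|-H_i\big|\le\Delta$ with $\Delta\le C\delta$.

If $C\delta s_\pm/w_\pm\le1/2$, the second bound in the minimum lets us take $\Delta\prec\delta s_i$. Otherwise $\delta s_\pm/H_i\ge cw_\pm/H_i$ and $H_i\prec w_\pm$, so (11) is trivial unless $s_i=1$, in which case $\Delta\le C\delta s_i$ already.

If $\Delta>H_i$, then (11) follows from $\ell_i\le2$. If $\Delta\le H_i$, the shell has probability $O_\prec(h\Delta/H_i)$ by (5) and (7), and (4) gives (11).

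The shell also has probability at most $C\delta$, so $\ell_i\prec\min\{1,\delta/h\}$. This bounds $|D|_F^2=k^{-1}\sum_i\ell_i$. The rows of $D$ sum to zero, so $|(Dm)_i|\le C\ell_i(H_i+\delta)$, which gives the first claim.

The column sums of $(|D_{ij}|)$ are at most 4. By Cauchy–Schwarz, (8), (9) and (11),
$$
|D^\top b|^2\le4\sum_i\ell_ib_i^2\prec1+k\delta\sum_\pm\int_0^{|I|}s_\pm\Big(1+\frac x{w_\pm}\Big)\min\Big\{1,\frac{w_\pm}x\Big\}^2dx\prec1+k\omega\delta .
$$
Finally, $|A(k,\theta)-A(k,\theta_0)|_F\le C|D|_F$ and
$$
v(k,\theta)-v(k,\theta_0)=-M(k,\theta)^\top Dm-D^\top b. \tag{12}
$$
These give (10). ∎

**Lemma A.6.** *Let $d=|\theta-\theta_0|$ and $\bar m_i=\mathbb E(m_i\mid T_i)$. Then*
$$
B=|M\bar m|^2+Q+O_\prec(d\,|M\bar m|),\qquad\text{where } cnd^2\le Q\le Cnd^2\text{ w.o.p.}
$$
*In particular $B\ge cnd^2$ w.o.p.*

*Proof.* Given the $T_i$, the matrix $M$ is fixed, and the variables $\xi_i=m_i-\bar m_i$ are independent, centred and bounded by $Cd$. The cross term in $|M\bar m+M\xi|^2$ is therefore controlled by (3). Also
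$$
Q=|M\xi|^2\ge|\xi|^2-2\xi^\top W\xi=n\mathbb E\xi_1^2+O_\prec(\sqrt n\,d^2).
$$

The body $\mathcal C$ contains a ball of fixed radius on which $|r'(\theta_0^\top z)|\ge c$. Consider its chords parallel to the component of $\theta_0$ orthogonal to $\theta$. Along them $\theta^\top z$ is constant, while $r(\theta_0^\top z)$ has slope at least $cd$ in absolute value. Hence $\mathbb E\xi_1^2\ge cd^2$. ∎

### A.3 Proof of Theorem 3.1(b)

Let $\delta=\max(d,n^{-1/2})$. By Lemma A.5, the vector $M\bar m-b=-Dm-M\xi$ has entries $O_\prec(\delta+H_i/k)$. Lemma A.4(a) and (7) then give
$$
|M\bar m|^2-|b|^2=|M\bar m-b|^2+O_\prec\big(\delta(kw+\sqrt n)\big). \tag{13}
$$
Combining this with (3), (6), (10) and Lemma A.6,
$$
nCV(k,\theta)-nCV(k,\theta_0)\ge cnd^2-O_\prec\big(\nu(\delta)+\delta(kw+\sqrt n)\big). \tag{14}
$$
At a grid point $\theta^\dagger$ within $n^{-1/2}$ of $\theta_0$, the same estimates bound the left-hand side from above by the $O_\prec$ term with $\delta=n^{-1/2}$. Since $CV(k,\hat\theta_k)\le CV(k,\theta^\dagger)$,
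$$
d(\hat\theta_k,\theta_0)\prec\rho_n+kw/n+n^{-1/2}. \tag{15}
$$
The last term can be dropped. Indeed $\rho_n\ge n^{-1/2}$ if $k\le n^{3/4}$, and $kw/n\ge ch^2\ge cn^{-1/2}$ otherwise. ∎

### A.4 Proof of Theorem 3.1(c)

Now $\mathcal C$ is a ball, $f$ does not depend on $\theta$, $\omega\asymp h^{3/(p+1)}$ and $\rho_n\ge cn^{-1/2}$. If $k\le n^{3/5}$, then $kw/n\le C\rho_n$ and (15) suffices. Otherwise (15) allows us to assume $\delta\prec h$, and we must remove the term $\delta kw$ from (13).

By symmetry, $\bar m_i=r(T_i)+O(d^2)$. With (7) applied in the direction $\theta$, this gives $|M\bar m|^2=|Mr(T)|^2+o(nd^2)$. It is thus enough to prove
$$
|Mr(T)|^2-|b|^2\prec\sqrt n\,\delta+\sqrt{k\omega\delta}. \tag{16}
$$

Let $\bar r(t)$ be the conditional mean of $r$ on the window of radius $H(t)$. The function $H$ is 1-Lipschitz, so $\bar r$ is Lipschitz by (5). Let
$$
q(t,R)=\frac{f(t+R)r(t+R)+f(t-R)r(t-R)}{f(t+R)+f(t-R)}
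$$
be the conditional mean of $r$ on the two endpoints of a window. We have $f\asymp x^{(p-1)/2}$, and $|f'|\le Cx^{(p-3)/2}$ by Lemma A.3(a). For small $R$, the endpoint nearer to the centre of $I$ has $x\ge R$. It follows that $q$ is Lipschitz and that $\partial_R\mu\ge c\mu/R$.

Condition on $Z_i$, and put $t=T_i$, $H=H(t)$ and $q_0=q(t,H)$. Define
$$
G_\theta(R)=\sum_{j\ne i}(r(T_j)-q_0)1\{|T_j-t|\le R\}.
$$
Let $\bar G_\theta(R)$ be its conditional mean and $G^\circ_\theta=G_\theta-\bar G_\theta$. By (4), the $k$NN radius $\hat R$ satisfies $\mu(t,\hat R)-h\prec h/\sqrt k$, and so $\hat R-H\prec H/\sqrt k$. Therefore
$$
\bar G_\theta(\hat R)-\bar G_\theta(H)=(n-1)\int_H^{\hat R}(q(t,R)-q_0)\,\partial_R\mu(t,R)\,dR\prec H .
$$
Writing $e_i(\theta)=(Wr(T))_i-\bar r(T_i)$, we obtain
$$
ke_i(\theta)=G_\theta^\circ(\hat R)+O_\prec(H).
$$

For $R\le2H$, Bernstein's inequality gives $G^\circ_\theta(R)\prec H\sqrt k$. If $|R-R'|\le C\delta$, the summands of $G_\theta(R)$ and $G_{\theta_0}(R')$ differ by $O(\delta)$ on a set of probability $O(h)$, and by $O_\prec(H)$ on a set of probability $O_\prec(h\delta/H)$. So
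$$
G^\circ_\theta(R)-G^\circ_{\theta_0}(R')\prec\sqrt{kH\delta}+H .
$$
A grid of mesh $n^{-2}$ and (4) make both bounds uniform in the radii. The $k$NN radii in the two directions differ by at most $C\delta$. Since $\sum_iH(T_i)\prec k$,
$$
|e(\theta)|^2\prec1,\qquad|e(\theta)-e(\theta_0)|^2\prec\delta+1/k .
$$

With $\beta=r-\bar r$, the left-hand side of (16) equals
$$
\sum_i\{\beta(T_i)^2-\beta(U_i)^2\}-2\langle\beta(T)-\beta(U),e(\theta)\rangle-2\langle\beta(U),e(\theta)-e(\theta_0)\rangle+O_\prec(1).
$$
The first sum has independent terms of size $O(\delta)$, which are centred by rotation invariance. It and the second term are $O_\prec(\sqrt n\delta)$. Lemma A.4(a) gives $|\beta(U)|\prec\sqrt k\,w+1$, so the third term is $O_\prec(\sqrt{kw^2\delta}+1)$. As $w^2\le C\omega$, (16) follows. ∎

### A.5 Proof of Theorem 4.1(a)

Lemma A.3(c) gives $\sqrt n\le k^*\le Cn^{3/4}$ for large $n$. By (3) and (6),
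$$
nCV(k,\theta)-|\varepsilon|^2=B+\sigma^2n/k+O_\prec\big(\sqrt B+\sqrt{n/k}\big).
$$
Take $\theta^\dagger$ and an admissible $k\asymp k^*$. By Lemmas A.4(a) and A.5, the right-hand side is then $O_\prec(n/k^*)$. Hence
$$
B(\hat k,\hat\theta)+n/\hat k\prec n/k^* .
$$
This gives $k^*\prec\hat k$ and, by Lemma A.6, $nd(\hat\theta,\theta_0)^2\prec n/k^*$.

Lemma A.5 now yields $|b|^2\prec n/k^*$ at $k=\hat k$. If $\hat k\ge k^*$, Lemma A.4(b) gives
$$
|b|^2\ge c\hat k\,w_{\theta_0}(k^*/n)^2=c(\hat k/k^*)(n/k^*).
$$
So $\hat k\prec k^*$.

For $k$ within a factor $n^{o(1)}$ of $k^*$, Lemma A.3(c) gives
$$
k\omega\le Ckw\prec\sqrt n. \tag{17}
$$
The bound (15) is uniform in $k$, so $d(\hat\theta,\theta_0)\prec\rho_n^*(\theta_0)$. ∎

### A.6 Proof of Theorems 3.1(a) and 4.1(b)

We run the procedure for all true directions at once, with the same $Z_i$ and $\varepsilon_i$. If it were accurate at two nearby true directions, the criterion would have a near-tie, and Lemma A.2 shows that this is unlikely.

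In the *non-random case* (Theorem 3.1), put $\mathcal K=\{k\}$. In the *automatic case* (Theorem 4.1), the quantities $h$, $\nu$ and $\rho_n$ refer to $k^*$, and $\rho_n\asymp\rho_n^*$. There $\mathcal K$ is the set of admissible integers within a factor $n^{o(1)}$ of $k^*(\theta_0)$. By Section A.5 we can choose it so that it contains $\hat k$ with probability tending to one.

#### Reduction to pairs of directions

After discarding a set of directions of arbitrarily small measure, we may assume that $|r'|$ at the two ends and the constant in Lemma A.3(f) are bounded below. Then
$$
\rho_n\ge\min\{(nk)^{-1/4},k^{-2/3}\}+c\big(kh^{3/(p+1)}/n^2\big)^{1/3}\ge cn^{-\zeta_p}\geq cn^{-22/45}. \tag{18}
$$
Indeed the first term decreases in $k$, the second increases, and they balance at $k\asymp n^{(2p+5)/(3p+6)}$.

Fix $\kappa<1/500$. It suffices to prove the results with $5\kappa$ in place of $\kappa$. Split the directions into a bounded number of classes, on each of which $\rho\le\rho_n\le n^\kappa\rho$ for some $\rho$. One of the two choices $\delta=n^{-\kappa}\rho$ and $\delta=n^{-3\kappa}\rho$ satisfies
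$$
\text{(I)}\ \ \delta\ge n^\kappa h\qquad\text{or}\qquad\text{(II)}\ \ \delta\le n^{-\kappa}h .
$$
Split again so that $\delta$ is constant on each class, and put $\delta_0=n^{-4\kappa}\rho$. Then $\delta_0\ge n^{-5\kappa}\rho_n\ge n^{-1/2}$ and
$$
\nu:=\nu(\delta)\ge cn^{3\kappa/2}\,n\delta^2. \tag{19}
$$

In case (I) we have $\rho_n\ge h$. This forces $k\le Cn^{3/5}$ and $\rho_n\le C(nk)^{-1/4}$, so that $\nu^2\asymp1/h$. In case (II) we have $k\ge\sqrt n$ and $\delta=o(w_\pm)$.

Let $\mathcal A$ be the random set of true directions in a given class for which the error is at most $\delta_0$. For $\theta_0$ in the class, let $a$ be a unit vector along a diameter of the base of the cap that attains $\omega$. Fix $\eta>0$; constants may now depend on $\eta$. We shall prove that, uniformly over $\theta_0,\theta_1$ in the class,
$$
\mathbb P(\theta_0\in\mathcal A,\ \theta_1\in\mathcal A)\to0\quad\text{if }\ |\theta_1-\theta_0|\le\delta\ \text{ and }\ |a^\top(\theta_1-\theta_0)|\ge\eta\delta. \tag{20}
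$$

This suffices. Partition $\mathbb S$ into $O(\delta^{1-p})$ cells of diameter at most $\delta$. By Cauchy–Schwarz, the surface measure $|\mathcal A|$ satisfies
$$
\mathbb E|\mathcal A|^2\le C\delta^{1-p}\iint_{|\theta_1-\theta_0|\le\delta}\mathbb P(\theta_0,\theta_1\in\mathcal A)\,d\theta_0\,d\theta_1\le C\eta+o(1),
$$
where $C$ does not depend on $\eta$. Letting $\eta\to0$ gives $\mathbb E|\mathcal A|\to0$, as required.

In the automatic case, $w_\theta(h)$ is Lipschitz in $\theta$ and $\delta=o(\sqrt n/k^*)$. So $k^*(\theta_1)\asymp k^*(\theta_0)$, and the same set $\mathcal K$ serves for both true directions.

Pair the observations consecutively in the order of the $U_i$, leaving one out if $n$ is odd. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the within-pair contrasts. Let $\mathcal J$ be the set of $j=(k,\theta)\in\mathcal K\times\Theta_n$ with $|\theta-\theta_0|\le2\delta$. For $l=0,1$, let $F^l_j$ be the value of $nCV(k,\theta)-|\varepsilon|^2$ when the true direction is $\theta_l$. The vectors $b$ and $v$ always refer to the true direction $\theta_0$.

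Statement (20) will follow from three lemmas.

**Lemma A.7.** *For $j,j'\in\mathcal J$, we have $F^0_{j'}-F^0_j-F^1_{j'}+F^1_j\prec n\delta^2$.*

**Lemma A.8.** *We have $|PA(k,\theta_0)|_F^2\prec n/k^2$ and $|Pv(k,\theta_0)|\prec1$.*

**Lemma A.9.** *Let $j=(k,\theta)$ and $j'=(k',\theta')$ belong to $\mathcal J$, with $|\theta-\theta_0|\le\delta_0$ and $|\theta'-\theta_1|\le\delta_0$.*

*(a) In case (I), $1/h\prec|A_j-A_{j'}|_F^2$.*

*(b) In case (II), $\delta/h^2\prec|P(A_j-A_{j'})|_F^2$.*

*(c) In case (II), for non-random $k$ with $k\omega\ge h^{-2}$, we have $k\omega\delta\prec|v_j-v_{j'}|^2$.*

#### Proof of (20)

Suppose that $\theta_0,\theta_1\in\mathcal A$, and let $j,j'\in\mathcal J$ be the corresponding minimisers. Then $j$ minimises $F^0$ over $\mathcal J$. Since $F^1_{j'}\le F^1_j$, Lemma A.7 gives
$$
F^0_{j'}\le F^0_j+O_\prec(n\delta^2).
$$

Let $\Pi=P$ in the automatic case (II), and $\Pi=\mathrm{Id}$ otherwise. Condition on the design and on $(\mathrm{Id}-\Pi)\varepsilon$, and regard the $F^0_j$ as polynomials in $\Pi\varepsilon/\sigma$. Lemma A.2 applies with $\Lambda\prec\nu$, for the following reasons.

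- In the non-random case, subtract the common polynomial $F^0_{(k,\theta_0)}$ and use (10) and (19).
- In the automatic case (I), $|A(k,\theta_0)|_F^2+|v(k,\theta_0)|^2\prec1/h$ by Lemma A.4(a). Combine this with (10) and (17).
- In the automatic case (II), the coefficients are $O_\prec(|Pv_j|+|PA_j|_F)$. Use Lemma A.8, (10) and (17).

The gradients of $F_j^0$ and $F_{j'}^0$ differ by
$$
2\sigma\Pi\{v_j-v_{j'}+(A_j-A_{j'})\varepsilon\}.
$$
The norm of this vector is a $C$-Lipschitz function of $\varepsilon$. By Gaussian concentration it is at least
$$
c\big(|\Pi(v_j-v_{j'})|+|\Pi(A_j-A_{j'})|_F\big)-O_\prec(1),
$$
simultaneously for all pairs. By Lemma A.9 and (19), this is at least $n^{-o(1)}\nu$ with probability tending to one. In the automatic case part (c) is not needed, because $k^*\omega\le C\sqrt n\le Ch^{-2}$.

Lemma A.2 and (19) now bound the probability in (20) by
$$
n^{o(1)}(n\delta^2/\nu)^{1/2}+o(1)\longrightarrow0 .\qquad∎
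$$

#### Proof of Lemma A.7

Let $g_i=r(\theta_0^\top Z_i)-r(\theta_1^\top Z_i)$. The entries of $g$ and of $M_jg$ are $O(\delta)$. By (3) and Lemma A.5,
$$
F^0_j-F^1_j=2\langle M_jg,M_j(m+\varepsilon)\rangle-|M_jg|^2=2\langle M_jg,b\rangle+O_\prec(n\delta^2).
$$

In the automatic case, $\langle M_jg,b\rangle\prec\delta\sqrt n\le n\delta^2$ by Lemma A.4(a) and (17).

In the non-random case, $\langle M_jg,b\rangle$ differs from $\langle M(k,\theta_0)g,b\rangle$ by at most $C\delta\sum_i\ell_iH_i\prec n\delta^2$. The second inner product does not depend on $j$. ∎

#### Proof of Lemma A.8

Write $W=W(k,\theta_0)$, and let a pair $(i,i')$ have gap $\gamma_i$. The two radii differ by at most $\gamma_i$. The shell argument of Lemma A.5 therefore gives
$$
|N_i\triangle N_{i'}|\prec1+n\gamma_i,\qquad b_i-b_{i'}\prec\gamma_i+H_i/k .
$$
Since $\sum\gamma_i\le C$, we obtain $|PW|_F^2\prec n/k^2$ and $|Pb|\prec1$.

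Each set $N_i$ splits at most three pairs. So $|WP|_F^2\le Cn/k^2$, and $WP$ has absolute row sums $O(1/k)$ and absolute column sums $O(1)$. By Cauchy–Schwarz and (7), $|PW^\top b|^2\le C|b|^2/k\le C$.

The claims follow from $A=W^\top W-W-W^\top$ and $v=b-W^\top b$. ∎

#### Proof of Lemma A.9

Fix a closed ball $\mathcal B$ in the interior of $\mathcal C$. In every direction, $f$ is bounded below on a fixed neighbourhood of the projection of $\mathcal B$. Write $T_i'=\theta'^\top Z_i$.

**(a)** The rows of $M^\top M$ sum to zero and its diagonal entries are at least one. So the off-diagonal entries of each row of $A_{j'}$ sum to at most $-1$. They are bounded by $2/k'$ in absolute value, and they vanish for points more than $k'$ ranks apart.

Consider the rows with $Z_i\in\mathcal B$, of which there are at least $cn$ w.o.p. An entry $(i,l)$ of such a row can be non-zero in both $A_j$ and $A_{j'}$ only if $|T_l-T_i|$ and $|T_l'-T_i'|$ are both at most $n^{\kappa/4}h$.

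These two slabs meet at an angle at least $c\delta$, so their intersection has probability at most $Cn^{\kappa/2}h^2/\delta\le Cn^{-\kappa/2}h$. By Lemma A.1 there are $O_\prec(n^{2-\kappa/2}h)$ such entries, and their sum is $o(n)$.

The remaining off-diagonal entries of $A_{j'}$ in these rows sum to at most $-cn$, and at most $2nk'$ of them are non-zero. By Cauchy–Schwarz, $|A_j-A_{j'}|_F^2\ge cn/k'$.

**(b)** Lemmas A.5 and A.8 give $|PA_j|_F^2\prec\delta_0/h^2$, which is negligible. It remains to bound $|PA_{j'}|_F$ from below. Write $W=W(k',\theta')$.

Given the $U_i$, the $Z_i$ are independent, and the gaps between interior $U_i$ are $O_\prec(1/n)$. Each pair in the central part of the projection of $\mathcal B$ therefore has probability at least $c$ of satisfying
$$
Z_i,Z_{i'}\in\mathcal B,\qquad c\delta\le|T'_{i'}-T'_i|\le C\delta .
$$
So w.o.p. at least $cn$ pairs do. Take one of them, with $T_i'<T'_{i'}$.

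When the centre of a $k'$NN window moves right by $u$, both endpoints move right, by $2u$ in total. The window loses as many points on the left as it gains on the right. For overlapping interior windows, (4) shows that this number is at least $cnu-O_\prec(1)$.

Hence at least $cn\delta$ points $l$ to the right of $i'$ have $W_{i'l}-W_{il}=1/k'$. They also have $W_{li'}\ge W_{li}$, because $i'$ is nearer to them than $i$. Rows $i$ and $i'$ of $W+W^\top$ thus differ by at least $cn\delta/k'^2$ in squared norm.

The same observation shows that the windows whose right endpoint lies between $T'_i$ and $T'_{i'}$ have centres within $O_\prec(\delta)$ of each other. The same holds for left endpoints. So $\sum_l|W_{li}-W_{li'}|\prec\delta/h$, and rows $i$ and $i'$ of $W^\top W$ differ by $O_\prec((\delta/h)^2/k')$ in squared norm. This is smaller than $n\delta/k'^2$ by a factor $O_\prec(n^{-\kappa})$.

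Summing over the pairs gives $|PA_{j'}|_F^2\ge cn^2\delta/k'^2$.

**(c)** Put $D=W(k,\theta')-W(k,\theta_0)$. By (10), (12) and (19), it suffices to prove $|D^\top b|^2\ge ck\omega\delta$ w.o.p. Suppose that $\omega=w_+s_+$; the other end is treated in the same way. Let $S$ and $S'$ index the $k+1$ largest $U_i$ and the $k+1$ largest $T'_i$, respectively.

*Each $l\in S\triangle S'$ has $|(D^\top b)_l|\ge cw_+$.* Projections move by $O(\delta)=o(w_+)$, so $l$ has depth $(1+o(1))w_+$. The points with $y_i\le(1/2-\tau)w_+$ use the set $S$ in direction $\theta_0$ and the set $S'$ in direction $\theta'$. They all have the same value $D_{il}=\pm1/k$. By Lemma A.4(b), their total contribution is at least $cw_+$ in absolute value.

Any other $i$ with $D_{il}\ne0$ has a window of probability $(1+o(1))h$ with an endpoint at depth $(1+o(1))w_+$. If this is the deeper endpoint, then $y_i\le(1/2+o(1))w_+$. Otherwise $y_i=(w_++w_+')/2+o(w_+)$, where $w_+'\le Cw_+$ is the depth of the cap of probability $2h$. There are therefore at most $C\tau k$ such rows, and each has $|b_i|\le Cw_+$. Taking $\tau$ small proves the claim.

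*The set $S\triangle S'$ has at least $ck\delta s_+/w_+$ elements.* Let $\Sigma$ be the section of $\mathcal C$ orthogonal to $\theta_0$ through the last point of $S$. It contains a copy of the base of the cap scaled by $1-o(1)$. So its $(p-1)$-dimensional volume is at least $ch/w_+$. By the condition on $a$ in (20), $\theta'^\top z$ ranges over an interval of length at least $c\delta s_+$ on $\Sigma$.

Let $t$ be the threshold defining $S'$. Shrink $\Sigma$ by the factor $1/4$ towards a point where $|\theta'^\top z-t|$ is largest. On the resulting set, $\theta'^\top z-t$ has constant sign and absolute value at least $c\delta s_+$.

Move this set along rays towards a top point of $\mathcal C$ if the sign is negative, and towards a bottom point otherwise, through a depth $c'\delta s_+$. During the motion $\theta'^\top z$ changes by at most $2c'\delta s_+$, since $\delta=o(w_+)$. For small $c'$, the swept region lies in exactly one of the half-spaces defining $S$ and $S'$, and has probability at least $ch\delta s_+/w_+$. Since $k\delta s_+/w_+\ge c\nu^2\ge cn^{3\kappa}$, the claim follows from (4).

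The two claims give $|D^\top b|^2\ge ck\delta w_+s_+$. ∎

### A.7 Proof of Corollary 3.2

For almost every $\theta$, (18) holds with a constant depending on $\theta$. The integral statement then follows from Theorem 3.1(a).

Take $\zeta\in(\zeta_p,1/2)$. Fatou's lemma gives $\liminf_n\mathbb P_\theta(d(\hat\theta_k,\theta)\le n^{-\zeta})=0$ for almost every $\theta\in\Theta^\circ$. This excludes $d(\hat\theta_k,\theta)=O_P(n^{-1/2})$.

Part (b) is Theorem 3.1(c) with $\omega\asymp h^{3/(p+1)}$. ∎

### A.8 Proof of Proposition 3.4

Keep the notation of (6), with $N_i$ now the fixed-bandwidth neighbourhood, and let row $i$ of $M$ vanish when $N_i$ is empty. Put $n_i=1+|N_i|$.

The column sums of $W$ are still at most 2. Covering $I_\theta$ by intervals of length $\lambda$ gives $\sum_i1/n_i\le C/\lambda$. In particular there are $O(1/\lambda)$ empty rows. So Lemma A.6 remains valid, and $|\operatorname{tr}A|+|A|_F^2\le C/\lambda$. As in (8),
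$$
b_i\prec\lambda\big(\min\{1,\lambda/x_i\}+n_i^{-1/2}\big),\qquad\text{so}\qquad\sum_i|b_i|\prec\sqrt n,\quad|b|^2\prec n^{1/4}.
$$

Let $\delta=\max(|\theta-\theta_0|,n^{-1/2})\le n^{-1/3}$. Put $D=M(\theta_0)-M(\theta)$, $\mu_i=n\mu(U_i,\lambda)$ and $c_i=|N_i(\theta)\triangle N_i(\theta_0)|$. By (4) and (5), $1+\mu_i\prec n_i\prec1+\mu_i$ in both directions, and $c_i\prec1+\mu_i\delta/\lambda$. Hence
$$
\lambda\ell_i+|(Dm)_i|\prec\delta+\lambda/n_i .
$$
The computations of Lemma A.5 and Section A.3 now show that $|v(\theta)-v(\theta_0)|$ and the remainder in (13) are $O_\prec(\sqrt n\delta)$.

Comparing the two matrices row by row,
$$
|D|_F^2+|\operatorname{tr}A(\theta)-\operatorname{tr}A(\theta_0)|\prec\sum_i\frac{c_i}{(1+\mu_i)^2}.
$$
The right-hand side is a sum over pairs of observations. By (5), its mean is $O(\delta/\lambda^2)$, and the other two terms in Lemma A.1 are $O(1)$. It is therefore $O_\prec(\sqrt n\delta)$. Thus (14) becomes
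$$
nCV(\theta)-nCV(\theta_0)\ge cnd^2-O_\prec(\sqrt n\,\delta), \tag{21}
$$
and the left-hand side is $O_\prec(1)$ at $\theta^\dagger$.

Finally, for all $\theta\in\Theta_n$,
$$
nCV(\theta)-|\varepsilon|^2=B+O_\prec(\sqrt B+1/\lambda),
$$
and $B(\theta^\dagger)\prec n^{1/4}$. Lemma A.6 then gives $d(\tilde\theta_\lambda,\theta_0)\prec n^{-3/8}$. So (21) applies at $\tilde\theta_\lambda$, and it yields $d(\tilde\theta_\lambda,\theta_0)\prec n^{-1/2}$. ∎
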